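# Polynomial Convergence Rates for Fletcher–Reeves-Type Conjugate Gradient Methods on Tame Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alhawarat et al. proved that a three-term conjugate gradient method with $|\beta_k|\le\beta_k^{FR}$ and strong Wolfe steps satisfies $\liminf\|\nabla f(x_k)\|=0$ when the level set is bounded and the gradient is Lipschitz. As for the Fletcher–Reeves method itself, the underlying argument gives only a logarithmic rate. We obtain a polynomial rate, on a larger range of line search parameters, under two further conditions: $f$ is tame (for example, real analytic or semialgebraic), and $\beta_k\ge-\theta\beta_k^{FR}$ for some $\theta<1$. Neither convexity nor restarts are needed, and the classical Fletcher–Reeves method is included. The exponent depends only on the dimension and the parameters of the method. We also prove an iteration bound polynomial in $1/\varepsilon$ that is uniform over each definable family, such as the polynomials of given degree and dimension. Two planar examples show that the rate can be logarithmic when $\theta=1$, and that the exponent can be at most of the order of the Armijo parameter.

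**2020 Mathematics Subject Classifications:** 65K05, 90C30, 03C64

**Key Words and Phrases:** Conjugate gradient method, Global convergence, Convergence rate, O-minimal structure, Lipschitz selection

## 1. Introduction

We consider the problem
$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$
where $f$ is continuously differentiable. A conjugate gradient (CG) method computes
$$x_{k+1}=x_k+\alpha_kd_k,\quad k=1,2,\dots \tag{2}$$
We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$. The step $\alpha_k>0$ satisfies the strong Wolfe–Powell (SWP) conditions
$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k, \tag{3}$$
$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{4}$$
with $0<\delta<\sigma<1$. Fletcher and Reeves (FR) [12] take $d_1=-g_1$ and $d_k=-g_k+\beta_kd_{k-1}$, with $\beta_k$ equal to
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.$$

Zoutendijk [20] proved $\liminf\|g_k\|=0$ for this method with exact line searches, and Al-Baali [2] proved it for SWP steps with $\sigma<1/2$. Gilbert and Nocedal [13] extended the result to all parameters with $|\beta_k|\le\beta_k^{FR}$. The requirements on the line search and on descent were relaxed further in [6, 7].

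Alhawarat et al. [3] added a third term, motivated by Taylor expansion, to the directions of this class. Their Theorem 3.2 states that $\liminf\|g_k\|=0$ when $\sigma\le\frac12-\delta$, the level set is bounded and the gradient is Lipschitz. This is the theorem that we improve.

Much less is known about speed. Powell [17] observed that the FR method can take long sequences of very short steps. The convergence proofs above give the iteration bound $\exp(O(\varepsilon^{-2}))$ for reaching $\|g_k\|\le\varepsilon$ (see Theorem 3.2 below), and Wright's recent survey [19] reports no known rate for the method. Das Gupta et al. [8] obtained a nonasymptotic bound for strongly convex functions and exact line searches. Polynomial bounds for nonconvex functions, such as those of [4, 15], concern methods with restart tests. The usual analysis based on the Łojasiewicz inequality [1] relies on an angle condition, which FR directions need not satisfy.

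Our results hold for a bounded level set, a Lipschitz gradient and the parameter range (6) below, which contains that of [3].

- If $f$ is tame and $-\theta\beta_k^{FR}\le\beta_k\le\beta_k^{FR}$ for some $\theta<1$, then
$$f_k-\lim_jf_j=O(k^{-2\nu}),\qquad\min_{i\le k}\|g_i\|=O(k^{-\nu}).$$
The exponent $\nu>0$ depends on $n$ and the parameters of the method, but not on $f$ (Theorem 4.1).
- Under the same restriction on $\beta_k$, the iteration count is polynomial in $1/\varepsilon$, uniformly over any definable family of objectives (Theorem 4.2).
- Both results fail for $\theta=1$, even for a convex polynomial in two variables (Theorem 5.1).
- For $n\ge2$, no exponent larger than $\delta/(1-2\delta)$ is possible in the first result (Theorem 5.2).

To our knowledge, these are the first polynomial bounds for the unrestarted FR method on general nonconvex analytic or polynomial functions. By Theorem 5.1, they cannot follow from any argument that uses only $|\beta_k|\le\beta_k^{FR}$, even with a Łojasiewicz inequality.

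Our proof controls the directions through a Lipschitz vector field along which $f$ increases. The field comes from the finiteness principle of Fefferman and Shvartsman [11]. We check its hypothesis by differentiating along definable curves, an idea from Kurdyka [14] and D'Acunto and Kurdyka [5]. Lipschitz selections in o-minimal structures were studied, for other purposes, by Parusiński and Rainer [16].

## 2. The CG method related to $\beta_k^{FR}$

Let $P_k=s_{k-1}s_{k-1}^T/\|s_{k-1}\|^2$. We take the direction of [3] in the form used in the proofs there, and give the third term its own weight $\mu$:
$$d_k=\begin{cases}-g_k,&k=1,\\-g_k+\beta_kd_{k-1}+\mu P_kg_k,&k\ge2,\ |\beta_k|\le\beta_k^{FR},\\-g_k-\mu P_kg_k,&\text{otherwise.}\end{cases} \tag{5}$$
We call the second case a *regular step* and the third a *restart*. Throughout the paper,
$$0<\delta<\sigma<1,\qquad0\le\mu\le\sigma,\qquad c:=1-\mu-\frac{\sigma}{1-\sigma}>0. \tag{6}$$
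In particular, $\sigma<1/2$.

The method of [3] has $\mu=\delta$. In that case $c>0$ means $\sigma<(1-\delta)/(2-\delta)$, which is weaker than $\sigma\le\frac12-\delta$. The choice $\mu=0$, $\beta_k=\beta_k^{FR}$ gives the classical FR method with any $\sigma<1/2$.

**Algorithm 1**

Step 1. Choose $x_1$ and put $k=1$.

Step 2. If $g_k=0$, stop.

Step 3. If $k\ge2$, choose $\beta_k$. Form $d_k$ by Eqn. (5).

Step 4. Find $\alpha_k>0$ satisfying Eqns. (3) and (4).

Step 5. Form $x_{k+1}$ by Eqn. (2), increase $k$ by one and return to Step 2.

A *run* is any sequence that the algorithm can produce. As in the classical analysis [2, 7], we rescale the directions:
$$w_k=\|g_k\|^{-2},\qquad v_k=w_kd_k,\qquad v_0=0.$$
Put $(\tau_k,\mu_k)=(\beta_k/\beta_k^{FR},\mu)$ at a regular step and $(\tau_k,\mu_k)=(0,-\mu)$ at a restart, and let $\tau_1=0$. Then $|\tau_k|\le1$ and
$$v_k=\tau_kv_{k-1}-w_k(g_k-\mu_kP_kg_k),\qquad k\ge2. \tag{7}$$

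## 3. Global Convergence Properties

**Assumption 1**

I. The level set $\Psi=\{x:f(x)\le f(x_1)\}$ is bounded. Its diameter is denoted by $D$.

II. There is $L>0$ such that $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y\in\Psi$.

The set $\Psi$ contains a global minimizer $x^*$, so $\|\nabla f\|\le LD$ on $\Psi$. Integrating along the segment from $x^*$ to $x_1$, up to the first point where $f=f_1$, gives $f_1-f(x^*)\le LD^2$.

This section is a quantitative form of Al-Baali's argument [2], adapted to Eqn. (5).

**Theorem 3.1** Let Assumption 1 hold and put $\kappa=\delta c^2/(2L)$. As long as $g_k\ne0$,
$$c\le-g_k^Tv_k\le\frac1{1-\sigma},\qquad|g_{k+1}^Tv_k|\le1, \tag{8}$$
$$\|v_k\|^2\le\tau_k^2\|v_{k-1}\|^2+3w_k, \tag{9}$$
$$f_k-f_{k+1}\ge\delta c\,\frac{\|s_k\|}{\|v_k\|}\ge\frac{\kappa}{\|v_k\|^2}. \tag{10}$$

**Proof.** Let $r_k=-g_k^Tv_k$. We have $r_1=1$ and $\|v_1\|^2=w_1$. Suppose that $c\le r_{k-1}\le1/(1-\sigma)$. Then Eqn. (4) gives $|g_k^Tv_{k-1}|\le\sigma/(1-\sigma)\le1$, and Eqn. (7) gives
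$$r_k=1-\tau_kg_k^Tv_{k-1}-\mu_kw_k\|P_kg_k\|^2.$$

*Case 1: regular step.* The last identity yields $c\le r_k\le1/(1-\sigma)$. Moreover,
$$\|v_k\|^2=\tau_k^2\|v_{k-1}\|^2-2\tau_k(1-\mu)w_kg_k^Tv_{k-1}+w_k^2\|g_k-\mu P_kg_k\|^2.$$
The last two terms are at most $2w_k$ and $w_k$.

*Case 2: restart.* Here $1\le r_k\le1+\mu\le1/(1-\sigma)$ and $\|v_k\|^2\le(1+\mu)^2w_k\le3w_k$.

This proves (8) and (9) by induction. Since $-g_k^Ts_k=r_k\|s_k\|/\|v_k\|$, Eqn. (3) gives the first inequality in (10). The second follows from
$$L\|s_k\|\|v_k\|\ge(g_{k+1}-g_k)^Tv_k\ge(1-\sigma)r_k\ge c/2.\qquad\blacksquare$$

**Theorem 3.2** Let Assumption 1 hold. For an infinite run, put $f_\infty=\lim f_k$. Then
$$\min_{i\le k}\|g_i\|^2\le\frac{3(f_1-f_\infty)}{\kappa\log(k+1)},\qquad\min_{i\le2k}\|g_i\|^2\le\frac{6(f_k-f_\infty)}{\kappa}. \tag{11}$$
In particular, $\liminf\|g_k\|=0$.

**Proof.** If $\|g_j\|\ge\varepsilon$ for all $j\le i$, then $\|v_i\|^2\le3i/\varepsilon^2$ by (9). Hence $f_i-f_{i+1}\ge\kappa\varepsilon^2/(3i)$ by (10). Summing over $1\le i\le k$ gives the first bound, and summing over $k\le i<2k$ gives the second. $\blacksquare$

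## 4. Polynomial Convergence Rates for Tame Functions

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^m$, called *definable* sets, with the following properties. It contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

A map is definable if its graph is. A family $\{f_a\}$ is definable if $(a,x)\mapsto f_a(x)$ is. Any set described by a first-order formula in definable data is definable. We use two standard facts [9, Chapters 3, 6 and 7].

- **Definable choice.** From a definable family of nonempty sets, one can choose a point of each set as a definable function of the parameter.
- **Monotonicity.** The domain of a definable function of one variable splits into finitely many points and open intervals, on each of which the function is $C^1$ and monotone. In a definable family, the number of pieces is bounded independently of the parameter.

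We call $f$ *tame* if its restrictions to balls are definable in some o-minimal structure. Semialgebraic functions and real analytic functions on $\mathbb R^n$ are tame, and so are functions built from semialgebraic ones, $\exp$ and $\log$ [10]. For tame $f$ satisfying Assumption 1, the set $\Psi$ and the restrictions of $f$ and $\nabla f$ to it are definable.

**Assumption 2** There is $\theta\in[0,1)$ such that $\beta_k\ge-\theta\beta_k^{FR}$ at every regular step.

This holds with $\theta=0$ for every nonnegative formula, including $\beta_k^{FR}$ and the parameter $\beta_k^{AZPRP}$ used in [3]. For other formulas it can be enforced by truncation.

**Definition.** An *$(R,\Lambda)$-field* on $S\subset\Psi$ is a map $X:S\to\mathbb R^n$ such that, for all $x,y\in S$,
$$\nabla f(x)^TX(x)\ge1,\qquad\|X(x)\|\le R,\qquad\|X(x)-X(y)\|\le\Lambda\|x-y\|.$$

For convex $f$, the map $(x-x^*)/h$ is a $(D/h,1/h)$-field on $\{x\in\Psi:f(x)\ge f(x^*)+h\}$. With this field, the cross term in the next proof is the one familiar from energy estimates for momentum methods [18].

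**Lemma 4.1** Let Assumptions 1 and 2 hold. If $\{x_a,\dots,x_b\}$ has an $(R,\Lambda)$-field, then
$$\|v_k\|\le\Big(\|v_{a-1}\|+\frac{16R}{1-\theta}\Big)\exp\Big(\frac{4\Lambda(f_a-f_k)}{\delta c}\Big),\qquad a\le k\le b. \tag{12}$$

**Proof.** Put
$$X_k=X(x_k),\qquad E_k=\|v_k\|^2+4v_k^TX_k,\qquad T=\frac{8R}{1-\theta}.$$
Since $g_k^TX_k\ge1$, we have $w_k\le R^2$. Thus (9) gives $\|v_k\|\le\|v_{k-1}\|+2R$, and
$$E_k\le(\|v_k\|+2R)^2\le(\|v_{k-1}\|+4R)^2. \tag{13}$$

Now suppose that $k>a$ and $\|v_{k-1}\|\ge T$. By (8),
$$\|P_kg_k\|=\frac{|g_k^Tv_{k-1}|}{\|v_{k-1}\|}\le\frac1T,$$
so $(g_k-\mu_kP_kg_k)^TX_k\ge3/4$. Eqn. (7) then gives $4v_k^TX_k\le4\tau_kv_{k-1}^TX_k-3w_k$. When we add (9), the terms in $w_k$ cancel:
$$E_k\le\tau_k^2\|v_{k-1}\|^2+4\tau_kv_{k-1}^TX_k.$$
Replacing $\tau_k$ by $1$ changes the right side by
$$(1-\tau_k)\big[(1+\tau_k)\|v_{k-1}\|^2+4v_{k-1}^TX_k\big].$$
This is nonnegative, because $(1+\tau_k)\|v_{k-1}\|\ge(1-\theta)T=8R$. Therefore, by (10),
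$$E_k\le E_{k-1}+4\Lambda\|v_{k-1}\|\|s_{k-1}\|\le E_{k-1}+\frac{4\Lambda}{\delta c}(f_{k-1}-f_k)\|v_{k-1}\|^2.$$
Since $\|v_{k-1}\|\ge8R$, we have $\|v_{k-1}\|^2\le2E_{k-1}$. Hence
$$E_k\le E_{k-1}\exp\Big(\frac{8\Lambda(f_{k-1}-f_k)}{\delta c}\Big). \tag{14}$$

Use (13) when $k=a$ or $\|v_{k-1}\|<T$, and (14) otherwise. Induction gives
$$E_k\le(\|v_{a-1}\|+T+4R)^2\exp\Big(\frac{8\Lambda(f_a-f_k)}{\delta c}\Big).$$
Finally, either $\|v_k\|\le4R$ or $(\|v_k\|-4R)^2\le E_k$. In both cases (12) follows, since $T+8R\le16R/(1-\theta)$. $\blacksquare$

To construct fields without convexity, we use the following result.

**Finiteness principle** (Fefferman and Shvartsman [11, Theorem 1.1]). There is $\gamma_n\ge1$, depending only on $n$, with the following property. Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space, and let $\Lambda>0$. If the restriction of $F$ to every set of at most $2^n$ points has a $\Lambda$-Lipschitz selection, then $F$ has a $\gamma_n\Lambda$-Lipschitz selection.

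A *$\rho$-sample* of $S$ is a subset with at most $2^n$ points whose mutual distances are at least $\rho$.

**Lemma 4.2** Let Assumption 1 hold, let $S\subset\Psi$, and let $\rho,R,\Lambda>0$ satisfy $\rho L(R+D\gamma_n\Lambda)\le1/2$. If every $\rho$-sample of $S$ has an $(R,\Lambda)$-field, then $S$ has a $(2R,2\gamma_n\Lambda)$-field.

**Proof.** Let $S_0$ be a maximal subset of $S$ with mutual distances at least $\rho$. Apply the finiteness principle on $S_0$ to
$$F(z)=\{\xi:\|\xi\|\le R,\ \nabla f(z)^T\xi\ge1\}.$$
Extend the selection to $\mathbb R^n$ with the same Lipschitz constant by Kirszbraun's theorem, and compose it with the projection onto the ball of radius $R$. Call the result $X$.

Each $x\in S$ is within distance $\rho$ of some $z\in S_0$, so
$$\nabla f(x)^TX(x)\ge\nabla f(z)^TX(z)-L\rho R-LD\gamma_n\Lambda\rho\ge\tfrac12.$$
Thus $2X$ is the required field. $\blacksquare$

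**Lemma 4.3** Let $f$ be tame and satisfy Assumption 1, and let $y\in\mathbb R$. For all sufficiently small $h>0$, the set
$$S_h=\{x\in\Psi:h\le f(x)-y\le2h\}$$
has a $(2/h,10\gamma_n/h)$-field.

**Proof.** By Lemma 4.2 with $\rho=h^2$, it suffices to show that, for small $h$, every $h^2$-sample of $S_h$ has a $(1/h,5/h)$-field.

Suppose not. Then, for some $m\le2^n$, the set of $h$ for which some $m$-point sample has no such field accumulates at $0$. This set is definable, so it contains an interval $(0,h_0)$. Choose such samples $z_1(h),\dots,z_m(h)$ definably. After decreasing $h_0$, these curves are $C^1$.

For a definable function $\varphi$ on $(0,h_0)$, the following hold as $h\downarrow0$:

(a) if $\varphi$ is bounded, then $h\varphi'\to0$;

(b) if $h^2\le\varphi\le D$, then $h\varphi'/\varphi$ has a limit in $[0,2]$.

Indeed, both limits exist in $[-\infty,\infty]$ by monotonicity. By l'Hôpital's rule, they equal the limits of $\varphi/\log h$ and $\log\varphi/\log h$, respectively.

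By (a), $hz_i'\to0$. The function $e_i=(f(z_i)-y)/h$ takes values in $[1,2]$, so (a) also gives, for small $h$,
$$\nabla f(z_i)^Tz_i'=e_i+he_i'\ge\tfrac12.$$
For $i\ne j$, write $z_i-z_j=\varphi u$ with $\varphi=\|z_i-z_j\|$. Applying (b) to $\varphi$ and (a) to the coordinates of $u$, we obtain, for small $h$,
$$\frac{h\|z_i'-z_j'\|}{\|z_i-z_j\|}\le\frac{h|\varphi'|}{\varphi}+h\|u'\|\le\frac52.$$
Hence $z_i\mapsto2z_i'$ is a $(1/h,5/h)$-field on the sample, a contradiction. $\blacksquare$

We can now prove the main result.

**Theorem 4.1** Let $f$ be tame, let Eqn. (6) and Assumptions 1 and 2 hold, and put
$$\nu=\frac{\delta c}{240\,\gamma_n}.$$
Then every infinite run of Algorithm 1 satisfies
$$f_k-f_\infty=O(k^{-2\nu}),\qquad\min_{i\le k}\|g_i\|=O(k^{-\nu}).$$
The implied constants may depend on $f$ and on the run.

**Proof.** The numbers $h_k=f_k-f_\infty$ decrease strictly to $0$. For large $j$, let
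$$M_j=\max\{\|v_k\|:h_k>2^{-j}\}.$$
The indices with $2^{-j}<h_k\le2^{1-j}$ form a finite, possibly empty, block of consecutive integers. Apply Lemma 4.3 with $y=f_\infty$ and $h=2^{-j}$, and then Lemma 4.1 to this block. For all large $j$ we get
$$M_j\le A\Big(M_{j-1}+\frac{32\cdot2^j}{1-\theta}\Big),\qquad A=\exp\Big(\frac{40\gamma_n}{\delta c}\Big)>2.$$
Dividing by $A^j$ and summing shows that $M_j=O(A^j)$. Therefore
$$\|v_k\|^2=O(h_k^{-p}),\qquad p=2\log_2A\le\frac{120\gamma_n}{\delta c}=\frac1{2\nu}.$$

By (10), there is $c_1>0$ such that $h_k-h_{k+1}\ge c_1h_k^p$ for all $k$. Since $p>1$, convexity of $t\mapsto t^{1-p}$ gives
$$h_{k+1}^{1-p}-h_k^{1-p}\ge(p-1)c_1.$$
Thus $h_k=O(k^{-1/(p-1)})=O(k^{-2\nu})$. The gradient bound follows from the second inequality in (11). $\blacksquare$

The next theorem has no constants depending on the individual function or on the run.

**Theorem 4.2** Let $\mathcal F$ be a definable family of $C^1$ functions on $\mathbb R^n$, for example all polynomials of degree at most a given number. Let Eqn. (6) hold. There is $q$, depending only on $\mathcal F$, $\delta$, $\sigma$, $\mu$ and $\theta$, with the following property. For every $f\in\mathcal F$, every run satisfying Assumptions 1 and 2, and every $\varepsilon>0$,
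$$\|g_k\|\le\varepsilon\quad\text{for some }k\le\Big(2+\frac{LD}{\varepsilon}\Big)^q.$$

**Proof.** We may assume $D>0$. Replacing $f$ by $(f(x^*+Dx)-f(x^*))/(LD^2)$ maps runs to runs, and all such rescalings of members of $\mathcal F$ lie in one definable family. So we may assume that $L=D=1$ and $0\le f\le1$ on $\Psi$. It then suffices to take $\varepsilon\le1/2$ and to show that, if $\|g_k\|\ge\varepsilon$ for all $k\le K$, then $K$ is at most a fixed power of $1/\varepsilon$. Below, $C$ denotes constants depending only on $\mathcal F$.

Put $b=\varepsilon^2$ and $\rho=b/(4\gamma_n)$. For $y\in[-1,1]$, let
$$S(y)=\{x\in\Psi:\|\nabla f(x)\|\ge\varepsilon,\ y\le f(x)\le y+2b\}.$$
Let $\lambda(y)$ be the least $\Lambda\ge1$ such that every $\rho$-sample of $S(y)$ has a $(1/b,\Lambda)$-field. The identity
$$\Big\|\frac{\xi}{\|\xi\|^2}-\frac{\zeta}{\|\zeta\|^2}\Big\|=\frac{\|\xi-\zeta\|}{\|\xi\|\|\zeta\|}$$
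shows that $\nabla f/\|\nabla f\|^2$ is a $(1/b,1/b)$-field on $S(y)$. Hence $\lambda\le1/b$, and the least value exists by compactness. The function $\lambda$ is definable jointly in $y$, $\varepsilon$, $x_1$ and the parameter of the family. We claim that
$$\int_{-1}^1\lambda(y)\,dy\le C\log\frac1\varepsilon. \tag{15}$$

On $Y=\{y:\lambda(y)>2\}$, choose a $\rho$-sample $z_1(y),\dots,z_m(y)$ of $S(y)$ that has no $(1/b,\lambda(y)/2)$-field. Make this choice definably in all the parameters. Put
$$e_i=f(z_i)-y\in[0,2b],\qquad\varphi_{ij}=\|z_i-z_j\|\in[\rho,1],\qquad u_{ij}=\frac{z_i-z_j}{\varphi_{ij}}\quad(i\ne j).$$
By monotonicity, $Y$ splits into at most $C$ points and open intervals with the following property. On each interval $J$, the number $m$ is constant, and $e_i$, $\varphi_{ij}$ and all coordinates of $z_i$ and $u_{ij}$ are $C^1$ and monotone. Consequently,
$$\int_J\|z_i'\|\le n,\qquad\int_J|e_i'|\le2b,\qquad\int_J\frac{\|z_i'-z_j'\|}{\varphi_{ij}}\le\log\frac1\rho+2n. \tag{16}$$

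By Markov's inequality, outside a subset of $J$ of measure at most $Cb$ we have $\|z_i'\|\le1/(2b)$ and $|e_i'|\le1/2$ for all $i$. At such points, $\|2z_i'\|\le1/b$ and $\nabla f(z_i)^T(2z_i')=2(1+e_i')\ge1$. The choice of the sample therefore forces
$$\lambda(y)\le4\sum_{i<j}\frac{\|z_i'-z_j'\|}{\varphi_{ij}}.$$
On the exceptional subset we use $\lambda\le1/b$, and outside $Y$ we use $\lambda\le2$. Together with (16), this proves (15).

For $0\le j\le\lfloor1/b\rfloor$, choose $y_j\in[(j-1)b,jb]$ with $b\lambda(y_j)\le\int_{(j-1)b}^{jb}\lambda$. The iterates with $k\le K$ and $jb\le f_k<(j+1)b$ are consecutive and lie in $S(y_j)$. By Lemma 4.2, they have a $(2/b,2\gamma_n\lambda(y_j))$-field. There are at most $2/b$ such blocks. Applying Lemma 4.1 to each in turn gives
$$\max_{k\le K}\|v_k\|\le\frac{64}{(1-\theta)b^2}\exp\Big(\frac{8\gamma_n}{\delta c}\int_{-1}^1\lambda\Big)\le\varepsilon^{-q_1},$$
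where $q_1$ depends only on $\mathcal F,\delta,\sigma,\mu,\theta$. Summing (10) now yields $K\kappa\varepsilon^{2q_1}\le1$, with $\kappa=\delta c^2/2$. $\blacksquare$

## 5. Examples and Discussion

We show that Assumption 2 cannot be dropped and that $\nu$ must depend on $\delta$. In both examples, $\delta,\sigma,\mu$ are arbitrary parameters satisfying (6). The examples use the short-step behavior described by Powell [17]. We prescribe the iterates first and recover $\beta_k$ afterwards.

**Lemma 5.1** Let $\{x_k\}\subset\mathbb R^2$ have $s_k\ne0$, and put $u_k=s_k/\|s_k\|$ and $p_k=-g_k^Tu_k$. Suppose that $u_1=-g_1/\|g_1\|$ and that, for all $k$,
$$p_k>0,\qquad g_{k+1}^Tu_k=0,\qquad f_k-f_{k+1}\ge-\delta g_k^Ts_k.$$
If the numbers
$$\tau_k=\frac{p_{k-1}}{p_k}\,u_k^Tu_{k-1},\qquad k\ge2, \tag{17}$$
lie in $[-1,1]$, then $\{x_k\}$ is a run without restarts, with $\beta_k=\tau_k\beta_k^{FR}$.

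**Proof.** Put $d_k=\|g_k\|^2u_k/p_k$. Then $d_1=-g_1$, and (3) and (4) hold. For $k\ge2$, both $d_k+g_k$ and $d_{k-1}$ are orthogonal to $g_k\neq0$. Thus $d_k+g_k=\beta_kd_{k-1}$ for some $\beta_k$, and $P_kg_k=0$. The inner product with $u_{k-1}$ gives $\beta_k=\tau_k\beta_k^{FR}$. $\blacksquare$

**Theorem 5.1** For $f(\xi,\zeta)=\frac12\xi^2+\frac14\zeta^4$, there is a run without restarts such that $-\beta_k^{FR}\le\beta_k<0$ and, for some $C>0$,
$$\|g_k\|\ge C\,(\log(k+1))^{-3/2}\quad\text{for all }k.$$

**Proof.** Let $m_0=1$ and $m_k=k^{-1/2}$ for $k\ge1$. Choose $\zeta_1>0$ with $\zeta_1^2\le1/18$ and $\delta(1+3\zeta_1^2)\le1/2$. Define $\zeta_{k+1}\in(0,\zeta_k)$ by
$$\zeta_{k+1}+m_k^2\zeta_{k+1}^3=\zeta_k-m_km_{k-1}\zeta_k^3,$$
and put $x_k=((-1)^km_{k-1}\zeta_k^3,\ \zeta_k)$. With $l_k=m_{k-1}\zeta_k^3+m_k\zeta_{k+1}^3$, we have
$$g_k=\zeta_k^3\big((-1)^km_{k-1},1\big),\qquad s_k=l_k\big((-1)^{k+1},-m_k\big).$$
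Hence $u_1=-g_1/\|g_1\|$, $g_{k+1}^Ts_k=0$ and $p_k=\zeta_k^3(m_{k-1}+m_k)/\sqrt{1+m_k^2}>0$.

On $[0,l_k]$, the function $t\mapsto f(x_k+ts_k/l_k)$ has second derivative in $[1,1+3\zeta_1^2]$, and it is stationary at $l_k$. So $f_k-f_{k+1}\ge l_k^2/2$ and $-g_k^Ts_k\le(1+3\zeta_1^2)l_k^2$. This gives (3).

Since $m_{k-1}\le2m_k$,
$$\zeta_{k+1}\ge\zeta_k(1-3m_k^2\zeta_k^2). \tag{18}$$
Eqn. (17) becomes
$$-\tau_k=\frac{\zeta_{k-1}^3}{\zeta_k^3(1+m_{k-1}^2)}\cdot\frac{(m_{k-2}+m_{k-1})(1-m_km_{k-1})}{m_{k-1}+m_k}.$$
Both factors are positive. The first is at most $1$, because (18) gives
$$(\zeta_k/\zeta_{k-1})^3\ge1-m_{k-1}^2/2\ge(1+m_{k-1}^2)^{-1}.$$
The second is less than $1$ for $k=2$ by direct evaluation. For $k\ge3$, it is at most $\sqrt{(k-1)/(k-2)}\,(1-1/k)\le1$. Thus Lemma 5.1 applies.

Finally, (18) implies $\zeta_{k+1}^{-2}\le\zeta_k^{-2}+9/k$. Therefore $\zeta_k^{-2}=O(\log(k+1))$, and the claim follows from $\|g_k\|\ge\zeta_k^3$. $\blacksquare$

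**Theorem 5.2** For every $\nu'>\delta/(1-2\delta)$, there are a semialgebraic $f$ on $\mathbb R^2$ and a run without restarts such that Assumption 1 holds, $0<\beta_k\le\beta_k^{FR}$, and $\|g_k\|\ge Ck^{-\nu'}$ for some $C>0$ and all $k$.

**Proof.** *The geometry.* For $\ell>0$, let $|\cdot|_\ell$ be the norm whose unit ball is the sum of the unit disc and the segment joining $(0,-\ell)$ to $(0,\ell)$. Put
$$\mathbf n(\phi)=(\cos\phi,\sin\phi),\qquad H(\phi)=1+\ell|\sin\phi|,\qquad z(\phi)=\mathbf n(\phi)+(0,\ell\operatorname{sgn}\sin\phi).$$
The unit sphere has a Lipschitz normal, so the semialgebraic function $f=\frac12|\cdot|_\ell^2$ has a Lipschitz gradient. For $\varrho>0$, we have $|\varrho z(\phi)|_\ell=\varrho$ and $\nabla f(\varrho z(\phi))=\varrho\,\mathbf n(\phi)/H(\phi)$. We work with this $f$ and modify it at the end to supply the first step.

Take increasing angles $\phi_k\notin\pi\mathbb Z$ with small increments $\psi_k=\phi_{k+1}-\phi_k$. Put $\chi_k=1$ if $\sin\phi_k$ and $\sin\phi_{k+1}$ have opposite signs (a *crossing* step), and $\chi_k=0$ otherwise (an *inner* step). Define
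$$\epsilon_k=\frac{1-\cos\psi_k+2\ell\chi_k|\sin\phi_{k+1}|}{H(\phi_{k+1})},\qquad\epsilon_k'=\frac{1-\cos\psi_k+2\ell\chi_k|\sin\phi_k|}{H(\phi_k)}.$$
Let $x_k=\varrho_kz(\phi_k)$, where $\varrho_{k+1}=(1-\epsilon_k)\varrho_k$. Direct substitution gives
$$g_{k+1}^Ts_k=0,\qquad-g_k^Ts_k=\varrho_k^2(\epsilon_k+\epsilon_k'-\epsilon_k\epsilon_k'),\qquad f_k-f_{k+1}=\varrho_k^2\big(\epsilon_k-\tfrac12\epsilon_k^2\big). \tag{19}$$
It follows that $u_k=\mathbf n(\phi_{k+1}+\pi/2)$. With $Q_k=\sin\psi_k/H(\phi_k)$, we get $p_k=\varrho_kQ_k$ and
$$\tau_k=\frac{\varrho_{k-1}}{\varrho_k}\,\frac{Q_{k-1}}{Q_k}\cos\psi_k>0. \tag{20}$$

*The angles.* Fix $a\in(\delta,1/2)$ with $a/(1-2a)<\nu'$, and let $I=\int_0^\pi d\phi/H(\phi)$. Let $J$ be the largest integer strictly below $\ell I(1-2a)$, and put $\omega=J/I$. As $\ell\to\infty$, we have $\ell I\to\infty$ and hence $\omega/\ell\to1-2a$. Fix $\ell$ so large that
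$$0<\omega<\ell(1-2a),\qquad\nu_0:=\frac{\pi/2+2\ell a}{2\omega}<\nu'. \tag{21}$$
Let $\Phi$ solve $\Phi'=1+\ell\sin\Phi$ with $\Phi(0)=0$. Then $\Phi(I-t)=\pi-\Phi(t)$.

For $j=0,1,\dots$, we place $N=N_0+jJ$ angles $j\pi+\Phi(t_i)$, $1\le i\le N$, in $(j\pi,(j+1)\pi)$. With $\eta=I/N$, we set
$$t_1=a\eta,\qquad t_N=I-(1-a)\eta-B\eta^2,$$
and let the gaps $t_{i+1}-t_i$ form a geometric progression of ratio $1+N^{-5/2}$. Each gap equals $\eta(1+O(N^{-3/2}))$. The constant $B$ is chosen below, and $N_0$ is then taken large.

By (19), as $N\to\infty$ the ratio $(f_k-f_{k+1})/(-g_k^Ts_k)$ tends to $1/2$ uniformly over inner steps, and to $a$ at crossing steps. Thus (3) holds for large $N_0$.

*Case 1: steps $k-1$ and $k$ are both inner.* For an inner step from $t$ to $t+\Delta$, Taylor's formula gives
$$\log Q=\log\Delta+\tfrac12\ell\Delta\cos\Phi(t)+\Delta^2W(t,\Delta), \tag{22}$$
where $W$ is smooth. Write $H=H(\phi_k)$. Up to $O(N^{-3})$, the logarithms of the three factors in (20) are
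$$\tfrac12\eta^2H,\qquad-N^{-5/2}+\tfrac12\eta^2H(H-1),\qquad-\tfrac12\eta^2H^2.$$
Hence $\log\tau_k=-N^{-5/2}+O(N^{-3})<0$.

*Case 2: step $k$ is a crossing step.* The next value of $\eta$ is $\eta^+=\eta(1-\omega\eta+O(\eta^2))$, and
$$\psi_k=\Phi\big((1-a)\eta+B\eta^2\big)+\Phi(a\eta^+).$$
Therefore $\log(Q_k/\eta)=B'\eta+O(\eta^2)$, where $B'-B$ is independent of $B$. By (22),
$$\log(Q_{k-1}/\eta)=-\tfrac12\ell\eta+o(\eta),\qquad\log(Q_{k+1}/\eta)=(\tfrac12\ell-\omega)\eta+o(\eta).$$
Also $\epsilon_{k-1}=O(\eta^2)$ and $\epsilon_k=2\ell a\eta+o(\eta)$. Eqn. (20) now gives
$$\log\tau_k=-(B'+\tfrac12\ell)\eta+o(\eta),\qquad\log\tau_{k+1}=(B'+2\ell a+\omega-\tfrac12\ell)\eta+o(\eta).$$
By (21), we can choose $B$ so that $-\ell/2<B'<\ell/2-2\ell a-\omega$. Both logarithms are then negative for large $N_0$.

*The first step.* Discard some initial angles and number the rest from $k=2$, so that $\phi_2\in(\pi/2,\pi)$. Put
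$$\varrho_2=1,\qquad\phi_1=\phi_2-\frac\pi2,\qquad\varrho_1=\frac{H(\phi_2)}{H(\phi_2)-1},\qquad x_1=\varrho_1z(\phi_1).$$
Then $u_1=-\mathbf n(\phi_1)$, which is orthogonal to $g_2$.

Replace $f$ by $\Gamma(|x|_\ell)$, where $\Gamma(0)=0$ and $\Gamma'$ is continuous, equal to the identity on $[0,1]$, affine on $[1,\varrho_1]$, and equal to a constant $e>0$ on $[\varrho_1,\infty)$. This function is semialgebraic and satisfies Assumption 1. Its values and gradients at $x_k$, $k\ge2$, are unchanged. Moreover, $g_1=e\,\mathbf n(\phi_1)/H(\phi_1)$ and $f_1-f_2\ge(\varrho_1-1)/2$. For small $e$, Eqn. (3) therefore holds at $k=1$, and $0<\tau_2\le1$. Thus Lemma 5.1 applies.

*The rate.* Over one half-turn, $\log(1/\varrho_k)$ increases by $(\pi/2+2\ell a+o(1))\eta$, while $\log N$ increases by $(\omega+o(1))\eta$. Hence $\varrho_k=N^{-2\nu_0+o(1)}$. Since $k\sim N^2/(2J)$ and $\|g_k\|\ge\varrho_k/(1+\ell)$ for $k\ge2$, we obtain $\|g_k\|\ge k^{-\nu_0+o(1)}$. The claim follows from $\nu_0<\nu'$. $\blacksquare$

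Both examples extend to $n>2$ by adding the squares of the remaining coordinates. Thus, for $n\ge2$, the supremum of the exponents $\nu$ for which Theorem 4.1 holds lies between
$$\frac{\delta c}{240\,\gamma_n}\qquad\text{and}\qquad\frac{\delta}{1-2\delta}.$$
For $\sigma\le1/4$ we have $c\ge5/12$, so in each fixed dimension this supremum is of exact order $\delta$.

## 6. Conclusion

For tame objectives with a bounded level set and a Lipschitz gradient, the conclusion $\liminf\|g_k\|=0$ of [3, Theorem 3.2] improves to a polynomial rate whenever $\beta_k/\beta_k^{FR}$ stays bounded away from $-1$. This covers the unrestarted FR method, and the restriction on $\beta_k$ cannot be dropped.

The guaranteed exponent is small, and we have determined it only up to a factor depending on $n$ and $c$. We do not know whether it can be made independent of $n$. The Hestenes–Stiefel-type method that is also proposed in [3] is not treated here.
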